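\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{mythm}{\bf Theorem}
\newtheorem{mycor}{\bf Corollary}
\newtheorem{myprob}{\bf Problem}
\newtheorem{myexm}{\bf Example}
\newtheorem{remark}{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\cC}{\mathscr{C}}
\newcommand{\cH}{\mathscr{H}}
\newcommand{\Span}{\mathrm{Span}}

\title{\LARGE \bf On the Closure of a Tropical Cone Cut by a Strict Inequality:\\ A Short Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the main theorem behind the method of Li, Li and Yin for approximating backward reachable sets of max-plus linear systems. The theorem lists generators for the closure of $\cC\cap\cH^c$, where $\cC$ is a finitely generated tropical cone, $\cH$ is a tropical half-space, and $\cC\cap\cH^c$ contains a vector with finite entries. We give a short proof that uses only max-plus linearity and continuity and invokes no earlier theorem. It assumes only that $\cC\cap\cH^c$ is nonempty, which is also necessary. The proof passes through an explicit description of the closure by inequalities, obtained by comparing each point with a single generator.
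\end{abstract}

\section{Introduction}
Max-plus linear systems (MPLS) describe the dates of events in processes governed by synchronization and delay \cite{BCOQ}. A basic question in their safety analysis is which states can be steered into a prescribed target. If the target is specified using complements, the answer involves strict inequalities and need not be closed. One then approximates it by its closure.

Several representations of such sets have been studied. In \cite{ADA}, reachable sets are stored as unions of difference-bound matrices (DBMs). Sets defined by non-strict max-plus inequalities can instead be stored through generators. These are computed by adding one inequality at a time, an approach that goes back to \cite{BH} and was developed into the tropical double description method in \cite{AGG10,AGG13}. Strict inequalities are treated in \cite{AFGKL}, where Remark~7 points out that replacing $<$ by $\le$ may give a set larger than the closure.

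More recently, Li, Li and Yin \cite[Theorem~1]{LLY} found generators for the closure of a tropical cone cut by one strict inequality, provided the cut contains a vector with finite entries. Their proof has four stages. It exhausts the finite solutions of the strict inequality by a sequence of closed half-spaces. It shows that this leaves the closure unchanged, first among finite vectors and then in the whole space. It applies the double description theorem \cite[Theorem~14]{AGG13} to all sufficiently late half-spaces of the sequence. Finally, it rewrites the resulting combinations and passes to the limit. We know of no other proof. The sequel \cite{LY} addresses disturbances, with closed polyhedral targets.

In this paper, we prove the theorem by a cycle of three short inclusions, for any nonempty cut. There is no exhaustion, no transfer from finite vectors, and no use of the double description theorem. We also do not need the fact that finitely generated cones are closed. The generators are those of \cite{LLY}. Their pairwise form, and the device of absorbing a dominated term into a tropical sum, come from the double description method \cite{AGG10,AGG13}. The perturbation in our last step adapts the one in \cite{LLY}. Our contribution is the intermediate set $M$ of Theorem~\ref{thm:main}, which links the closure directly to its generators.

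Section~\ref{sec:pre} fixes notation, Section~\ref{sec:prob} states the problem, and Section~\ref{sec:idea} explains the idea. Section~\ref{sec:main} contains the theorem and its whole proof. Section~\ref{sec:reach} recovers the application to reachability, and Section~\ref{sec:con} concludes.

\section{Preliminary}\label{sec:pre}
\subsection{Max-Plus Algebra}
Let $\D=\mathbb{R}\cup\{\varepsilon\}$, where $\varepsilon=-\infty$, with $\oplus=\max$ and $\otimes=+$. On $\D^n$, the sum $\oplus$ and the order $\preceq$ are taken entrywise, and $\varepsilon_n=(\varepsilon,\dots,\varepsilon)$. For $\lambda\in\D$ and $a,x\in\D^n$, we write
\[
(\lambda\cdot x)_i=\lambda+x_i,\qquad (a|x)=\max_i\,(a_i+x_i).
\]
The map $x\mapsto(a|x)$ is linear, that is, it preserves $\oplus$ and multiplication by scalars.

We give $\D$ the metric $|\exp(s)-\exp(t)|$ and $\D^n$ the product topology, and write $\overline{X}$ for the closure of $X$. The exponential turns $\oplus$ and $\otimes$ into maximum and multiplication on $[0,\infty)$, so all the operations above are continuous.

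\subsection{Tropical Half-Spaces and Cones}
A \emph{subsemimodule} is a nonempty subset of $\D^n$ that is stable under $\oplus$ and under multiplication by scalars in $\D$. For a finite set $V\subseteq\D^n$, the smallest subsemimodule containing $V$ is
\[
\Span(V)=\Big\{\bigoplus_{w\in V}\lambda_w\cdot w \;\Big|\; \lambda_w\in\D\Big\},
\]
where the empty sum is $\varepsilon_n$. A \emph{half-space} is a set
\begin{equation}\label{eq:H}
\cH=\{x\in\D^n\mid (a|x)\le(b|x)\},\qquad a,b\in\D^n.
\end{equation}
Thus $\cH^c$ is the open set where $(b|x)<(a|x)$. As in \cite{LLY}, a \emph{tropical cone} is a finite intersection of half-spaces. In particular, it is a closed subsemimodule. An \emph{affine half-space} is defined by an inequality $(a|x)\oplus c\le(b|x)\oplus d$ with $c,d\in\D$. A \emph{tropical polyhedron} is a finite intersection of affine half-spaces.

\section{Problem Formulation}\label{sec:prob}
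Consider the MPLS
\begin{equation}\label{eq:sys}
x_k=A\otimes x_{k-1}\oplus B\otimes u_k,\qquad u_k\in\mathcal{U}\subseteq\D^m,
\end{equation}
with $A\in\D^{n\times n}$ and $B\in\D^{n\times m}$. The one-step backward reachable set of a target $S\subseteq\D^n$ is
\[
\Upsilon(S)=\{x\mid A\otimes x\oplus B\otimes u\in S\text{ for some }u\in\mathcal{U}\}.
\]
When $S$ and $\mathcal{U}$ are finite Boolean combinations of affine half-spaces, \cite{LLY} reduces the computation of $\overline{\Upsilon(S)}$ to the following question.

\begin{myprob}
Given a tropical cone $\cC=\Span(V_0)$, with $V_0$ finite, and a half-space $\cH$, find generators for $\overline{\cC\cap\cH^c}$.
\end{myprob}

\section{Basic Ideas}\label{sec:idea}
Relaxing $(b|x)<(a|x)$ to $(b|x)\le(a|x)$ loses information, so we sharpen the inequality before taking limits. A tropical sum is a maximum. Hence, when $x$ is expanded in generators, a single generator $v$ accounts for the value $(a|x)$. If $(b|x)<(a|x)$, this generator satisfies
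\[
(b|x)\cdot v\preceq(a|v)\cdot x.
\]
This condition is closed, so it survives limits. It also says that the linear map $x\mapsto(b|x)\cdot v\oplus(a|v)\cdot x$ merely rescales $x$. Applying that map to the expansion of $x$ therefore expresses $x$ through the images of the generators, and these images are the vectors we seek.

\section{Approximation of Sets by Tropical Cones}\label{sec:main}
\begin{mythm}\label{thm:main}
Let $\cC\subseteq\D^n$ be a tropical cone generated by a finite set $V_0$, let $\cH$ be the half-space \eqref{eq:H}, and suppose that $\cC\cap\cH^c\neq\emptyset$. Define
\begin{align*}
P&=\{v\in V_0\mid (b|v)<(a|v)\},\\
g_v(x)&=(b|x)\cdot v\oplus(a|v)\cdot x,\\
V_\infty&=P\cup\{g_v(w)\mid v\in P,\ w\in V_0\setminus P\},\\
M&=\bigcup_{v\in P}\{x\in\cC\mid (b|x)\cdot v\preceq(a|v)\cdot x\}.
\end{align*}
Then $\overline{\cC\cap\cH^c}=M=\Span(V_\infty)$.
\end{mythm}

\begin{proof}
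Put $K=\overline{\cC\cap\cH^c}$. For $v\in P$, the number $(a|v)$ is real and the map $g_v$ is linear.

\smallskip
\emph{Step 1: $K\subseteq M$.}
Let $x=\bigoplus_{w\in V_0}\lambda_w\cdot w$ lie in $\cH^c$, and choose $v\in V_0$ with $\lambda_v+(a|v)=(a|x)$. Then
\[
\lambda_v+(b|v)\le(b|x)<\lambda_v+(a|v).
\]
Hence $v\in P$ and
\[
(b|x)\cdot v\preceq(a|v)\cdot(\lambda_v\cdot v)\preceq(a|v)\cdot x.
\]
So $M$ contains $\cC\cap\cH^c$. Being a finite union of closed sets, it contains $K$.

\smallskip
\emph{Step 2: $M\subseteq\Span(V_\infty)$.}
Let $x=\bigoplus_{w\in V_0}\lambda_w\cdot w$ and $v\in P$ satisfy $(b|x)\cdot v\preceq(a|v)\cdot x$. Then
\[
(a|v)\cdot x=g_v(x)=\bigoplus_{w\in V_0}\lambda_w\cdot g_v(w).
\]
Each $g_v(w)$ lies in $V_\infty$ if $w\notin P$, and in $\Span(P)$ if $w\in P$. Since $(a|v)$ is real, $x\in\Span(V_\infty)$.

\smallskip
\emph{Step 3: $\Span(V_\infty)\subseteq K$.}
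The set $\cC\cap\cH^c$ is nonempty and stable under $\oplus$ and real scalars. By continuity, $K$ is stable under $\oplus$ and all scalars in $\D$, so it suffices to show $V_\infty\subseteq K$. Clearly $P\subseteq K$. For $v\in P$, $w\in V_0$ and real $t>(b|w)$, the vector $x_t=t\cdot v\oplus(a|v)\cdot w$ lies in $\cC$ and satisfies
\begin{align*}
(b|x_t)&=\max\{t+(b|v),\ (a|v)+(b|w)\}\\
&<t+(a|v)\le(a|x_t).
\end{align*}
So $x_t\in\cC\cap\cH^c$. Letting $t$ decrease to $(b|w)$, which may be $\varepsilon$, gives $g_v(w)\in K$.
\end{proof}

\begin{remark}
The set $V_\infty$ is exactly that of \cite[Theorem~1]{LLY}. That theorem asserts $\overline{\cC\cap\cH^c}=\Span(V_\infty)$ when $a\neq\varepsilon_n$ and $\cC\cap\cH^c\cap\mathbb{R}^n\neq\emptyset$, so it is contained in Theorem~\ref{thm:main}. In \cite{LLY}, cuts with no finite vector are handled by restricting to a smaller support and recomputing. Here they need no separate treatment.
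\end{remark}

\begin{remark}\label{rem:empty}
The argument of Step~1 and the inclusion $P\subseteq\cC\cap\cH^c$ show that $\cC\cap\cH^c$ is empty exactly when $P$, or equivalently $V_\infty$, is empty. In that case the closure is empty while $\Span(V_\infty)=\{\varepsilon_n\}$. Thus the hypothesis of Theorem~\ref{thm:main} is necessary, and it can be checked on the generators.
\end{remark}

\begin{myexm}
We use the data of \cite[Example~1]{LLY}: $\cC=\D^2$, $a=(1,0)$, $b=(0,0)$ and $V_0=\{v,w\}$, where $v=(0,\varepsilon)$ and $w=(\varepsilon,0)$. Here $\cH^c=\{x\mid x_2<x_1+1\}$, whereas the relaxed inequality $(b|x)\le(a|x)$ holds everywhere. We have $P=\{v\}$, and the condition defining $M$ reads $\max(x_1,x_2)\le x_1+1$. This gives the correct closure $\{x\mid x_2\le x_1+1\}$, which is generated by $v$ and $g_v(w)=(0,1)$.
\end{myexm}

\section{Reachability Analysis for MPLS}\label{sec:reach}
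For completeness, we derive the application given in \cite{LLY}, following its scheme of iteration and projection but without DBMs. In this section only, we use the tropical Minkowski--Weyl theorem \cite{GK}: the tropical cones in $\D^n$ are exactly the sets $\Span(V)$ with $V$ finite.

\begin{mycor}\label{cor:many}
Let $V_0$ be finite and nonempty, let $\cH_1,\dots,\cH_r$ be half-spaces, and put
\begin{equation}\label{eq:F}
F=\Span(V_0)\cap\cH_1^c\cap\dots\cap\cH_r^c.
\end{equation}
For $i=1,\dots,r$, let $V_i$ be the set $V_\infty$ formed from $V_{i-1}$ and $\cH_i$. Then $F$ is empty if and only if $V_r$ is empty. Otherwise, $\overline{F}=\Span(V_r)$.
\end{mycor}

\begin{proof}
We induct on $r$, the case $r=0$ being clear. Write $F=X\cap\cH_r^c$, where $X$ is defined by the first $r-1$ cuts. If $X$ is empty, then so are $F$, $V_{r-1}$ and $V_r$. Otherwise, since $\cH_r^c$ is open,
\[
\overline{F}=\overline{\overline{X}\cap\cH_r^c}=\overline{\Span(V_{r-1})\cap\cH_r^c}.
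\]
Now apply Theorem~\ref{thm:main} and Remark~\ref{rem:empty}.
\end{proof}

Let $S$ and $\mathcal{U}$ be finite Boolean combinations of affine half-spaces. The set of pairs $(x,u)$ with $u\in\mathcal{U}$ and $A\otimes x\oplus B\otimes u\in S$ is then also such a combination. Put it in disjunctive normal form, and use a new first coordinate to carry the constant terms. It becomes a finite union of sets $\{(x,u)\mid(0,x,u)\in F_j\}$, where each $F_j\subseteq\D^{1+n+m}$ has the form \eqref{eq:F}. The initial generators describe the non-strict inequalities and can be computed as in \cite{AGG13}.

Discard the empty $F_j$, and let $\pi$ be the projection that deletes $u$. Let $W_j$ be the image under $\pi$ of the generators of $\overline{F_j}$ given by Corollary~\ref{cor:many}.

\begin{mycor}
For such $S$ and $\mathcal{U}$, the closure of $\Upsilon(S)$ is the finite union of tropical polyhedra
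\[
\overline{\Upsilon(S)}=\bigcup_j\{x\in\D^n\mid(0,x)\in\Span(W_j)\}.
\]
\end{mycor}

\begin{proof}
We have $\Upsilon(S)=\bigcup_jX_j$, where $X_j=\{x\mid(0,x)\in\pi(F_j)\}$. It suffices to identify each $\overline{X_j}$. The set $\Span(W_j)=\pi(\overline{F_j})$ is closed and contains $\pi(F_j)$, so $(0,x)\in\Span(W_j)$ for every $x\in\overline{X_j}$.

Conversely, let $(0,x)\in\pi(\overline{F_j})$. By continuity of $\pi$, it is a limit of points $(t_k,y_k)\in\pi(F_j)$, and $t_k$ is real for large $k$. Since $\pi(F_j)$ is stable under real scalars, the points $(-t_k)\cdot y_k$ lie in $X_j$. They converge to $x$.
\end{proof}

The $N$-step backward reachable set is covered as well. It is the one-step set for the matrices $A^{\otimes N}$ and $[A^{\otimes(N-1)}\otimes B,\dots,A\otimes B,B]$ with control set $\mathcal{U}^N$.

\section{Conclusion}\label{sec:con}
We gave a direct proof of the generator formula of Li, Li and Yin for the closure of a nonempty set $\cC\cap\cH^c$. A dominant generator turns the strict inequality into a closed condition, linearity converts that condition into generators, and a one-parameter perturbation places those generators in the closure. The argument also describes the closure by inequalities and needs no assumption on supports.

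\end{document}
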